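# Trial-Invariant Linear Learning Control without Phase Information: Optimal Rate, Minimal Padding and a Multivariable Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency domain Iterative Learning Control (ILC) needs approximate knowledge of the plant phase. We show that this requirement comes from the use of filters and is not inherent in linear learning. We consider stable discrete-time plants, linear laws that stay the same from trial to trial, and geometric convergence bounds that are uniform in the trial length. A fixed number of initial samples, the padding, is exempt from tracking. An explicit third-order law, designed from bounds $0<a\le |G|\le b$ alone, learns every compact family of single-input single-output (SISO) plants obeying them, once the padding and the trial are long enough. We compute its limiting rate and prove that no trial-invariant linear law has a better worst-case rate. If the rate is not prescribed, the least padding is the largest number of non-minimum phase zeros in the family, delay included, for long trials with an even number of tracked samples. A compact family of square multivariable plants is learnable exactly when it has no zeros on the unit circle and some direct sum of copies of its DC gain is homotopic to the identity. The last condition always holds with two inputs. It fails for an unknown rotation of three-dimensional space.

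## Nomenclature

The symbol $\lambda$ is the delay by one sample and $w$ is the delay by one trial. Time is indexed by $t$, trials by $k$, and $\hat u=\sum_k u_kw^k$. Unmarked norms are Euclidean or spectral. We write $[X;Y]$ for $X$ stacked above $Y$, and $X^{\oplus j}$ for the block diagonal matrix with $j$ copies of $X$. The matrix $\Pi_q$ deletes the first $q$ samples of a signal. "Uniform" means independent of the trial length and of the plant within a given family.

## I. Introduction

ILC improves the input of a repeated task using the errors of earlier trials [2]. Its filters are usually designed in the frequency domain, although trials are finite [3]. Krishnamoorthy and Tsao [1] reconciled the two settings for noncausal zero-phase laws. They padded the input with zeros so that the transition matrix is symmetric banded Toeplitz. The frequency domain condition is then sufficient for convergence, and it becomes necessary as the trial length grows.

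That condition restricts the phase error of the model. Robust designs likewise start from a nominal model and bound the deviation from it [4]–[6], and circulant designs invert a known frequency response [7]. A model can be avoided by inserting dedicated experiments with time-reversed signals [8]–[10]. An unknown sign can be handled by nonlinear adaptation [11]. These schemes are no longer fixed linear laws.

The learning matrices of a finite trial need not be Toeplitz. We therefore ask which sets of plants one fixed linear law can learn, uniformly in the trial length, when its matrices and padding are chosen freely. For compact families of stable plants we obtain three answers.

1) SISO plants with gain between $a>0$ and $b$ can be learned with no phase information. We determine the optimal worst-case rate and give an explicit law that approaches it (Theorem 1).
2) For square multivariable plants without zeros on the unit circle there is exactly one obstruction. It is topological, and it first appears with three inputs (Theorem 2).
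3) Up to a parity condition, a SISO family needs no more padding than its worst member would need if it were known exactly (Theorem 3).

Several ingredients are classical. Our padding is a sign-reversed cyclic prefix [12], and the use of time reversal comes from [8]–[10]. The rate bound follows Tannenbaum's gain margin method [13], which gives the optimal rate when the sign of the gain is known [14], [15]. The two-channel recursion is related to iterations for bilinear games [16]. The topological condition is a higher-dimensional relative of the determinant sign test for integral control [17]. For a known plant, the need to exempt initial samples is familiar [7], [18]. To our knowledge the three theorems are new.

Section II defines the problem. Sections III and IV give the explicit law and its analysis. Section V treats multivariable plants, Section VI minimal padding, and Section VII an example. The two longest proofs are in the appendices.

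## II. Problem Setup

A plant is a series $G(\lambda)=\sum_{j\ge0}g_j\lambda^j$ with real $m\times m$ coefficients and $\|G\|_1=\sum_j\|g_j\|<\infty$. A *family* $\mathcal G$ is a nonempty set of plants that is compact in this norm. Stable state space models that depend continuously on a parameter in a compact set are an example. Compactness gives
$$\tau(d):=\sup_{G\in\mathcal G}\sum_{j>d}\|g_j\|\to0\qquad(d\to\infty).$$

On a trial of length $n$ the lifted plant is the block lower triangular matrix $T=[g_{t-t'}]_{t,t'=0}^{n-1}$, and
$$e_k=r-Tu_k.\tag{1}$$
The vector $r$ collects the reference, the free response and any repeating disturbance.

### A. Fixed Learning Laws

A *fixed law* is
$$u_0=0,\qquad u_k=\sum_{j=1}^kK_je_{k-j}.\tag{2}$$
The real matrices $K_j$ may depend on $n$ and $\mathcal G$, but not on $G$, $r$ or $k$. This includes all linear trial-invariant error feedback laws, of any order and with any noncausal learning and $Q$ matrices.

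**Definition.** The family $\mathcal G$ is *learnable* with padding $q$ at rate $\rho\in(0,1)$ on a set of lengths if there is a constant $M$ such that, for each length in the set, one fixed law gives
$$\|\Pi_qe_k\|+\|u_{k+1}-u_k\|\le M\rho^k\|r\|\quad\text{for all }G\in\mathcal G,\ r,\ k.\tag{3}$$

Since $M$ is uniform, (3) excludes learning transients that grow with $n$.

Our laws are finite recursions
$$D(w)\hat u=N(w)\hat e,\qquad N(0)=0,\tag{4}$$
with square real polynomial matrices $D$ and $N$. Call a constant pair $[D\ \ N]$ *$q$-tracking* if $Du=Ne$ implies $\Pi_qe=0$.

**Lemma 1.** *Suppose $N(w)$ and $(D(w)+N(w)T)^{-1}$ are uniformly bounded on $|w|\le1/\rho$, and $[D(1)\ \ N(1)]$ is $q$-tracking. Then (4) satisfies (3).*

*Proof.* The matrix $D(0)$ is invertible, so (4) is a fixed law. We have $(1-w)\hat u=(D+NT)^{-1}Nr$, and Cauchy's estimate bounds the increments as required. Hence $u_k$ and $e_k$ converge uniformly at rate $\rho$. Their limits satisfy $D(1)u=N(1)e$. ∎

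Conversely, suppose (3) holds, and put $K=\sum_jK_jw^j$. Then $(1-w)\hat u=U(w)r$, where
$$U=(I+KT)^{-1}K=K(I+TK)^{-1}.$$
This function is analytic on $|w|<1/\rho$ and uniformly bounded on smaller discs. For two plants $T,T'$ of the family, power series algebra gives
$$U-U'=U(T'-T)U',\tag{5}$$
$$[I+(T-T')U']^{-1}=I+(T'-T)U.\tag{6}$$
We also have
$$U(0)=0,\qquad \Pi_qTU(1)=\Pi_q.\tag{7}$$

### B. Filter-Based Laws

The usual condition $|1-LG|<1$ on a learning filter $L$ confines the possible values of $G$ at each frequency to an open half-plane. Higher order in $k$ does not remove the need for phase information. At the Nyquist frequency the plants $1$ and $\lambda$ have gains $1$ and $-1$, and real filters act as real scalars. By (6), the scalar $1-2U(w)$ belonging to the gain $1$ cannot vanish on $[0,1]$. By (7), it runs from $1$ to $-1$. In the frequency domain model, one sample of delay uncertainty thus prevents convergence to zero error.

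## III. Phase-Free Learning Control

### A. Sign-Reversed Padding

Write $n=p+\ell$ with $\ell$ even and $p\le\ell$. Extend each signal $v$ of length $\ell$ by the rule $v(t+\ell)=-v(t)$, and let $S$ be the delay on such signals. Define $u=Ev$ by $u(p+t)=v(t)$ for $-p\le t<\ell$. Equivalently, $\Pi_pu=v$ and $B_pu=0$, where
$$(B_pu)(t)=u(t)+u(t+\ell),\qquad 0\le t<p.$$

Put $C_\ell=\sum_jS^j\otimes g_j$. The convolutions $\Pi_pTE$ and $C_\ell$ differ only in terms with $j>p$, so
$$\|\Pi_pTE-C_\ell\|\le\tau(p).\tag{8}$$
In a real orthonormal Fourier basis, which does not depend on $G$,
$$C_\ell=\bigoplus_{j=1}^{\ell/2}G^{\mathbb R}\!\left(\tfrac{(2j-1)\pi}{\ell}\right),\qquad
G^{\mathbb R}(\theta)=\begin{bmatrix}\operatorname{Re}G&-\operatorname{Im}G\\ \operatorname{Im}G&\operatorname{Re}G\end{bmatrix}(e^{i\theta}).\tag{9}$$

A pair $[D'\ \ N']$ acting on signals of length $\ell$ gives the *padded pair*
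$$D=[B_p;\ D'\Pi_p],\qquad N=[0;\ N'\Pi_p].\tag{10}$$
The coordinate change $[B_p;\Pi_p]$ is unit upper triangular, and both it and its inverse have norm at most 2. In these coordinates $D+NT$ is block triangular, with diagonal blocks $I$ and $D'+N'\Pi_pTE$. The padded pair is $p$-tracking when $D'=0$ and $N'$ is invertible.

### B. Two-Channel ILC Algorithm

Define
$$(Jv)(t)=v(-t),\qquad (Wv)(t)=\sin\tfrac{2\pi t}{\ell}\,v(t)+\cos\tfrac{2\pi t}{\ell}\,v\!\left(t-\tfrac\ell2\right).$$
Both are symmetric involutions, and
$$JSJ=S^T,\qquad JWJ=-W,\qquad\|SWS^{-1}-W\|=2\sin\tfrac\pi\ell.\tag{11}$$
To verify this, put $Z=S^{\ell/2}$, so that $Z^T=Z^{-1}=-Z$. Multipliers $f,h$ that change sign under a shift by $\ell/2$ anticommute with $Z$. Hence $f+hZ$ is symmetric and has square $f^2+h^2$. This applies to $W$ and to $SWS^{-1}-W$. Conjugation by $J$ changes the signs of the sine and of $Z$.

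The projections $P_\pm=(I\pm W)/2$ therefore split a trial into two channels. Time reversal exchanges the channels, and on a long trial the plant almost preserves them.

Given $0<a<b$, put $\eta=(b-a)/(b+a)$. Let $\rho_*\in(\sqrt\eta,1)$ solve
$$\frac{\rho^2}{\eta}-\frac{\eta}{\rho^2}=2\left(\frac1\rho-\rho\right).\tag{12}$$
The left side minus the right is strictly increasing for $\rho>0$ and changes sign on this interval, so the root exists and is unique. Set $\gamma=\eta/\rho_*^2$ and $\beta=2\rho_*-\gamma$. Equation (12) gives $\beta=(\rho_*+\gamma)/(1+\rho_*\gamma)$, whence $\rho_*<\beta<1$. Define
$$\begin{aligned}
d_+&=(1-w)(1-\rho_*^2w)(1+\rho_*w/\gamma),& n_+&=\frac{2w(\beta-\rho_*w)}{\gamma(a+b)},\\
d_-&=(1-w)(1-\rho_*^2w)(1+\gamma\rho_*w),& n_-&=-\frac{2w(1-\beta\rho_*w)}{a+b}.
\end{aligned}$$
The proposed law is
$$d_\pm(w)\,\hat v^\pm=n_\pm(w)\,P_\pm J\Pi_p\hat e,\qquad u_k=E(v_k^++v_k^-).\tag{13}$$
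It has order three and takes $O(mn)$ operations per trial.

## IV. Stability Analysis

Call a plant *reciprocal* if every $g_j$ is symmetric. All SISO plants are reciprocal.

**Theorem 1.** *Let $0<a<b$.*

*(a) Let $\mathcal G$ be a family of reciprocal plants whose singular values on the unit circle lie in $[a,b]$. For each $\rho\in(\rho_*,1)$ there is a padding $q$ with which (13) learns $\mathcal G$ at rate $\rho$ for all large $n$.*

*(b) The family of static gains $\{\sigma I:a\le|\sigma|\le b\}$, with $\sigma$ real, is not learnable at any rate $\rho<\rho_*$, with any fixed padding, on any infinite set of lengths.*

In terms of rate, complete ignorance of the phase thus costs exactly as much as ignorance of the sign.

### A. Convergence

Put $\delta=\tau(p)+\sup_{\mathcal G}\sum_j\min(1,\pi j/\ell)\|g_j\|$, which tends to zero as $p,\ell\to\infty$. Let
$$H=\tfrac12J(C_\ell+WC_\ell W).$$
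By (8) and (11), $H$ is within $\delta$ of both $JC_\ell$ and $J\Pi_pTE$.

Reciprocity gives $JC_\ell J=C_\ell^T$. Together with (11), this shows that $H$ is symmetric and anticommutes with $W$. With respect to the two channels,
$$H=\begin{bmatrix}0&B\\B^T&0\end{bmatrix},$$
where $B$ is square. By (9), the singular values of $B$ are within $\delta$ of $[a,b]$. Clipping them to $[a,b]$ gives a matrix $H_0$ of the same form, within $2\delta$ of $J\Pi_pTE$.

Replace $J\Pi_pTE$ by $H_0$ in the closed-loop matrix of (13). The singular value decomposition splits the result into blocks
$$\begin{bmatrix}d_+&\sigma n_+\\ \sigma n_-&d_-\end{bmatrix},\qquad\sigma\in[a,b].\tag{14}$$

Put $x=\rho_*w$, $f_0=1-\beta x$ and $f_1=x^2(\beta-x)$. Comparing coefficients and using (12) gives
$$\eta f_0-f_1=(x-\rho_*)^2(x+\gamma),\qquad f_0-\eta f_1=(1-\rho_*x)^2(1+\gamma x).$$
The product of these two polynomials is $\eta d_+d_-$. Also $\eta n_+n_-=-4f_0f_1/(a+b)^2$. The determinant of (14) is therefore
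$$f_0^2+f_1^2-\frac{1+\eta^2-4\sigma^2/(a+b)^2}{\eta}\,f_0f_1.$$
Since $2\sigma/(a+b)\in[1-\eta,1+\eta]$, the fraction equals $2\cos\vartheta$ for a real $\vartheta$. The determinant is then $(f_0-e^{i\vartheta}f_1)(f_0-e^{-i\vartheta}f_1)$. It has no zero in $|x|<1$, because there $f_0\ne0$ and $|f_1|\le|x|^2|f_0|$.

Thus on $|w|\le1/\rho$ the inverse of (14) has a bound depending only on $a,b,\rho$. For small $\delta$, a Neumann series gives a uniform bound for the true closed-loop inverse. Finally, $d_\pm(1)=0$ and $n_\pm(1)\ne0$. Take $q$ large and choose $p\in\{q-1,q\}$ with $n-p$ even. Lemma 1 proves (a). ∎

### B. Optimality of the Rate

Suppose (3) holds for the static gains on infinitely many lengths, and write $U_\sigma$ for $U$. Let $\mu$ be the semicircle probability distribution on $[a^2,b^2]$ and put $\omega=(b^2-a^2)/4$. Its Cauchy transform
$$\varphi(\psi)=\omega\int\frac{d\mu(\sigma^2)}{\sigma^2-\psi}$$
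is the branch with $|\varphi|<1$ of the inverse Joukowski map
$$\psi=\tfrac12(a^2+b^2)-\omega(\varphi+1/\varphi),\qquad\psi\notin[a^2,b^2].$$
In particular $\varphi(0)=\eta$. For $|x|<1$ define
$$h_n(x)=-\frac{\omega}{mn}\int\operatorname{tr}\big[U_\sigma U_{-\sigma}\big](x/\rho)\,d\mu(\sigma^2).$$

We first show that $|h_n|<1$. By (5) and (6), $U_\sigma=U_b[I+(\sigma-b)U_b]^{-1}$. At a fixed $w$, triangularize $U_b$. A zero eigenvalue contributes nothing to the trace. For a nonzero eigenvalue $\upsilon$ put $\xi=1/\upsilon-b$. Invertibility in (6) gives $\xi^2\notin[a^2,b^2]$, and the corresponding diagonal entry of $U_\sigma U_{-\sigma}$ is $1/(\xi^2-\sigma^2)$. Hence $h_n(x)$ is an average of zeros and numbers $\varphi(\xi^2)$.

By (7), $h_n$ has a zero of order at least two at the origin. So $f_n=h_n/x^2$ is analytic and bounded by 1 on the unit disc.

Next put $E_\sigma=I-\sigma U_\sigma$. Identity (5) gives
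$$\sigma^2U_\sigma U_{-\sigma}=E_\sigma E_{-\sigma}-I.$$
By (7), $E_{\pm\sigma}(1)$ has rank at most $mq$. At $w=1$, the product $E_\sigma E_{-\sigma}$ and its derivative therefore have rank at most $2mq$, and their norms are uniformly bounded. It follows that
$$h_n(\rho)=\eta+O(1/n),\qquad h_n'(\rho)=O(1/n).$$
Let $n\to\infty$ in the Schwarz–Pick inequality $|f_n'(\rho)|\le(1-|f_n(\rho)|^2)/(1-\rho^2)$. This gives
$$\frac{2\eta}{\rho^3}\le\frac{1-\eta^2/\rho^4}{1-\rho^2}.$$
Equivalently, the left side of (12) is at least the right side. Thus $\rho\ge\rho_*$, which proves (b). ∎

For large $b/a$, equation (12) gives $1-\rho_*\sim a/(2b)$. For comparison, heavy-ball iteration on the normal equations, with every second trial a dedicated adjoint experiment, has rate $\sqrt\eta\approx1-a/b$ per trial. The best fixed law needs asymptotically twice as many trials as that trial-varying scheme.

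## V. Multivariable Plants

Consider homotopy classes $[X]$ of continuous maps $X:\mathcal G\to GL_j(\mathbb R)$, for all $j$, with $X$ identified with $X\oplus I$. They form an abelian group [19]. For $X,Y$ of equal size, $X\oplus Y$ is homotopic to $XY\oplus I$, and both have class $[X]+[Y]$. Block elimination gives $[I+AB]=[I+BA]$.

The class of the DC gain $G\mapsto G(1)$ has finite order exactly when some $G(1)^{\oplus j}$ is homotopic to $I$ in $GL_{mj}(\mathbb R)$. One direction is immediate. For the other, suppose $G(1)^i\oplus I$ is homotopic to $I$ in $GL_{mj}(\mathbb R)$. Then $G(1)^{\oplus ij}$ is homotopic to $(G(1)^i\oplus I)^j$ in $GL_{mij}(\mathbb R)$, and hence to $I$.

**Theorem 2.** *For a family $\mathcal G$ of $m\times m$ plants the following are equivalent.*

*(i) It is learnable, with some padding and rate, on some infinite set of lengths.*

*(ii) $\det G(e^{i\theta})\ne0$ for all $G\in\mathcal G$ and all $\theta$, and $[G(1)]$ has finite order.*

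*(iii) It is learnable, with some padding and rate, for all large $n$, by laws (4) of order independent of $n$.*

Clearly (iii) implies (i). Appendix A shows that (i) implies (ii). We now prove that (ii) implies (iii).

### A. From a Path of Gains to a Learning Law

A *uniform path* assigns to each $n$ a path of real pairs $[D_s\ \ N_s]$, $0\le s\le1$, that is independent of $G$. Its norm, its Lipschitz constant and $\|(D_s+N_sT)^{-1}\|$ must be uniformly bounded.

**Lemma 2.** *If a uniform path starts at a $q$-tracking pair and ends with $N_1=0$, then $\mathcal G$ is learnable with padding $q$, on the same lengths, by laws of bounded order.*

*Proof.* Replace the path by its Bernstein polynomial of a large fixed degree. This preserves the endpoints and a uniform inverse bound. The coefficients are uniformly bounded, so the inverse bound extends to a fixed complex neighborhood $\Omega$ of $[0,1]$.

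The function
$$\phi(w)=\frac{\log((1+\epsilon-w)/\epsilon)}{\log((1+\epsilon)/\epsilon)}$$
has $\phi(0)=1$ and $\phi(1)=0$. On $|w|\le1$ its real part lies in $[0,1+o(1)]$ and its imaginary part is $o(1)$ as $\epsilon\to0$. Fix a small $\epsilon$, truncate the Taylor series, and correct the linear term to retain $\phi(1)=0$. This gives a real polynomial that maps a disc $|w|\le1/\rho$, with $\rho<1$, into $\Omega$. Substitute $s=\phi(w)$ and apply Lemma 1. ∎

### B. Removing the Dependence on the Plant

A homotopy yields a path of gains that depends on the unknown plant. We remove that dependence by using other copies of the plant to evaluate it. The construction uses the standard linear fractional realization of a polynomial.

Let $\Psi(x)$ be a continuous real matrix function on a compact set. Call a constant real matrix $\Theta$ *admissible* if $\Theta\Psi(x)$ is invertible for all $x$. Write $\Theta\sim\Theta'$ if a path of admissible matrices joins them. Such a path can be taken polygonal. It also has a *margin*: it remains admissible, with bounded inverse, under sufficiently small perturbations of $\Psi$. For a plant matrix $C$ we take $\Psi=[I;C]$ and $\Theta=[D\ \ N]$.

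**Lemma 3.** *Let $C(x)$ be continuous and invertible. Let $\Theta_s(x)$ be polynomial in $s$ and the entries of $C(x)$. Suppose $\Theta_s(x)\Psi(x)$ is invertible for all $s\in[0,1]$ and all $x$, and that $\Theta_0,\Theta_1$ do not depend on $x$. Then for all large $L$,*
$$\Theta_0\oplus[I\ \ 0]\sim\Theta_1\oplus[I\ \ 0]\quad\text{for}\quad\Psi\oplus[I;C^{\oplus L}].$$
*If the polynomial dependence is on $C(x)^{-1}$ instead, the same holds with $[0\ \ I]$ in place of $[I\ \ 0]$.*

*Proof.* Write $\chi=\Psi\xi$ for the signals of the first system, and $z$ and $y=C^{\oplus L}z$ for those of the copies. Feeding a scalar into input $j$ of a copy and reading output $i$ multiplies it by $C_{ij}$. A chain of copies therefore multiplies any entry of $\chi$ by any nonconstant monomial.

Use one chain for each product needed. This gives constant matrices $A,A'$, with $AC^{\oplus L}$ strictly block triangular, such that $z=Ay+A'\chi$ implies
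$$\Theta_s(x)\chi=\bar\Theta_s\chi+\Gamma_sy.$$
Here $\bar\Theta_s$ and $\Gamma_s$ are polynomial in $s$ and independent of $x$. By applying the construction to $\Theta_s-(1-s)\Theta_0-s\Theta_1$, we arrange that $\Gamma_s=0$ and $\bar\Theta_s=\Theta_s$ at $s=0,1$.

The equations
$$\bar\Theta_s\chi+\Gamma_sy=0,\qquad z-Ay-A'\chi=0$$
force $\xi=0$ and then $z=0$. Their coefficient matrix is thus admissible for each $s$. At either endpoint the first equation alone forces $\xi=0$, so $(A,A')$ can be scaled to zero through admissible matrices. This proves the first claim. For the second, exchange $z$ and $y$. ∎

**Lemma 4.** *Let $\mathcal K$ be a compact set of real invertible matrices on which $C\mapsto C^{\oplus j}$ is homotopic to $I$. Then for some $j'$ we have $[0\ \ I]\sim[I\ \ 0]$ for the plants $C^{\oplus j'}$, $C\in\mathcal K$.*

*Proof.* Replacing $C$ by $C^{\oplus j}$, assume $j=1$. Let $\Lambda_s$ be a homotopy from $C$ to $I$. Follow
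$$[0\ \ \Lambda_sC^{-1}]\quad\text{and then}\quad[sI\ \ (1-s)C^{-1}].\tag{15}$$
This plant-dependent path runs from $[0\ \ I]$ to $[I\ \ 0]$, and its product with $[I;C]$ is invertible. By Stone–Weierstrass it can be approximated by polynomials in $s$ and $C$, and also by polynomials in $s$ and $C^{-1}$. A correction linear in $s$ restores the endpoints.

Lemma 3 now gives an $L$ with the following property. One copy can be switched from $[0\ \ I]$ to $[I\ \ 0]$ whenever $L$ other copies are all at $[0\ \ I]$ or all at $[I\ \ 0]$, and those copies return to their initial state.

Take $2L$ copies. Switch the first $L$ one at a time with the help of the last $L$. Then switch the last $L$ with the help of the first. ∎

### C. Sufficiency

In a long trial, neighboring frequencies supply the copies that Lemma 4 requires.

Assume (ii). Sliding $\theta$ to zero deforms $G^{\mathbb R}(\theta)$ into $G(1)\oplus G(1)$. So for some $j$ there is a jointly continuous homotopy $\Lambda_s(G,\theta)$ from $G^{\mathbb R}(\theta)^{\oplus j}$ to $I$, for $\theta\in[0,\pi]$. Choose $\epsilon>0$ so that every matrix within $\epsilon$ of a value of $\Lambda$ is invertible.

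Divide $[0,\pi]$ into $f$ equal bands and put
$$C(G,\alpha)=\bigoplus_{i=1}^fG^{\mathbb R}\big((i-1+\alpha)\pi/f\big),\qquad0\le\alpha\le1.$$
For large $f$, the equality $C(G,\alpha)=C(G',\alpha)$ implies
$$\sup_{s,\theta}\|\Lambda_s(G,\theta)-\Lambda_s(G',\theta)\|<\epsilon.\tag{16}$$
Otherwise compactness would produce two distinct plants with the same frequency response. Fix such an $f$.

For a fixed $\alpha$ let $\mathcal K_\alpha=\{C(G,\alpha):G\in\mathcal G\}$. By compactness, each point $C(G',\alpha)$ has a neighborhood such that (16) holds whenever $C(G,\alpha)$ lies in it. Average finitely many of the homotopies $\Lambda_s(G',\theta)$ with a partition of unity on $\mathcal K_\alpha$. At the point $C(G,\alpha)$ the average is within $\epsilon$ of $\Lambda_s(G,\theta)$, and it ends at $I$. After an initial straight segment, it deforms $j$ copies of each diagonal block of $C\in\mathcal K_\alpha$ to $I$. Hence Lemma 4 applies to $\mathcal K_\alpha$.

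The resulting path also serves all nearby $\alpha$. Take a finite cover of $[0,1]$ and a common multiple $j_*$ of the numbers of copies. We obtain finitely many paths from $[0\ \ I]$ to $[I\ \ 0]$ and a common margin $\epsilon'>0$, such that for each $\alpha$ one of these paths serves $C(G,\alpha)^{\oplus j_*}$ for all $G$.

Choose $p_0$ with $\tau(p_0)<\epsilon'/2$. For each large $n$ choose $p\in[p_0,p_0+2fj_*)$ such that $2fj_*$ divides $\ell=n-p$. The frequencies in (9) then occupy the same relative positions in every band. Form groups by taking the same $j_*$ consecutive positions from all bands. Up to a permutation, each group is within $o(1)$ of some $C(G,\alpha)^{\oplus j_*}$, uniformly in $G$.

By (8), the direct sum of the corresponding paths serves $\Pi_pTE$ with uniform bounds for large $n$. Padding it by (10) gives a uniform path, and Lemma 2 proves (iii). ∎

**Corollary.** *For $m\le2$, a family is learnable for all large $n$ if and only if none of its plants has a zero on the unit circle. For $m=3$, the family $SO(3)$ of static rotations is not learnable on any infinite set of lengths. Every proper compact subfamily of $SO(3)$ is learnable for all large $n$.*

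*Proof.* Deform $X=G(1)$ to its orthogonal polar factor. For $m=1$ we have $X^2=1$. On $O(2)$, squaring sends reflections to $I$ and traverses the rotations twice. Since $\pi_1(SO(3))=\mathbb Z/2$, it follows that $2[X]=0$.

The map $S^3\to SO(3)\to SO$ represents twice a generator of $\pi_3(SO)=\mathbb Z$ [20]. Hence the inclusion of $SO(3)$ has infinite order.

The complement of a rotation $R_0$ deformation retracts onto the matrices $R_0Y$ with $Y$ a half-turn. There $Y^2=I$, so the class has order at most two. ∎

## VI. Minimal Padding

For a SISO plant without zeros on the unit circle, let $\nu(G)$ be the number of zeros of $G(\lambda)$ in $|\lambda|<1$. This is the delay plus the number of finite non-minimum phase zeros. The padding used so far must outlast the impulse response. It can be reduced to the least possible value, although the rate is then no longer explicit.

**Theorem 3.** *Let $\mathcal G$ be a SISO family and $q\ge0$. It is learnable with padding $q$ on some infinite set of lengths if and only if no $G\in\mathcal G$ vanishes on the unit circle and $\max_{\mathcal G}\nu(G)\le q$. In that case it is learnable by laws of bounded order for all large $n$ with $n-q$ even.*

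The proof is in Appendix B. It replaces zero-padding by $q$ conditions that couple the two ends of the input:
$$(Ru)_i:=\sum_{t=0}^{n-1}\zeta_i^t\,\big[u(t)+(-1)^{q-i}u(n-1-t)\big]=0,\qquad1\le i\le q,\tag{17}$$
where $0<\zeta_1<\dots<\zeta_q<1$ are fixed arbitrarily.

The parity condition cannot be dropped. Take the family $\{\pm\lambda^q\}$, and let $T,U$ belong to $\lambda^q$. By (6), $I-2TU(w)$ is invertible on $[0,1]$. By (7), it runs from $I$ to $I_q\oplus(-I_{n-q})$. Its determinant cannot change sign, so $n-q$ is even.

## VII. Numerical Example

The example plant of [1] is
$$G_0(\lambda)=\frac{\lambda(1-1.1\lambda)}{1+0.2\lambda-0.0125\lambda^2}.$$
Its gain increases from $a=8/95$ at DC to $b=8/3$ at the Nyquist frequency. Hence $\eta=46/49$, and (12) gives $\rho_*\approx0.9843$.

Now let the sign, an extra delay and an all-pass factor be unknown:
$$\mathcal G=\Big\{\pm\lambda^d\,\frac{\lambda-\alpha}{1-\alpha\lambda}\,G_0(\lambda):\ d=0,\dots,10,\ \ -0.9\le\alpha\le0.9\Big\}.$$
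No filter satisfies $|1-LG|<1$ for this whole family at even one frequency. Yet every member has the gain of $G_0$, so (13) learns all of them at any rate above $\rho_*$, given enough padding and a long enough trial. By Theorem 3, the least padding that permits uniform learning at some rate is 13 samples.

The zero-phase design in [1], which uses the exact model, has limiting rate $0.9955$. That is about 510 trials per decade of error, against about 146 for $\rho_*$. This compares asymptotic rates only, and an exact model permits faster designs than either.

## VIII. Conclusions

For compact families of stable square plants, we have characterized when one trial-invariant linear law converges uniformly in the trial length. With one or two inputs the only obstacle is a zero on the unit circle. With three or more, the DC gain can carry a topological obstruction. For SISO plants we have also found the optimal worst-case rate under gain bounds and, separately, the least padding.

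Convergence is geometric but need not be monotone, and the constant $M$ may be large. The rates in Theorems 2 and 3 are not explicit. We do not know whether $\rho_*$ can be approached with minimal padding. The impossibility results do not cover trial-varying or nonlinear laws.

## Appendix A: Necessity in Theorem 2

Assume (i).

*Step 1: zeros on the circle.* By (7) there is a uniform $c>0$ such that
$$\|T^Ty\|\ge c\|y\|\quad\text{whenever $y$ vanishes on the first $q$ samples.}\tag{18}$$
Suppose $G(e^{i\theta})^Ty_0=0$ with $\|y_0\|=1$, and take $y(t)=e^{i\theta t}y_0$ for $t\ge q$. Then $\|y\|^2=n-q$, while $\|T^Ty\|^2\le O(1)+\sum_{d<n}\tau(d)^2=o(n)$. This contradicts (18). So there are no zeros on the circle, and $G(e^{i\theta})^{-1}$ is uniformly bounded.

Define $C_n$ as in Section III, now for any $n$. For odd $n$ its Fourier decomposition has one additional block $G(-1)$. Thus $C_n^{-1}$ is uniformly bounded. Since $G(-1)^{\oplus2}=G^{\mathbb R}(\pi)$, sliding all frequencies to zero gives
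$$2[C_n]=2n[G(1)].\tag{19}$$

*Step 2: a null-homotopic map.* Fix one plant of the family, with matrices $T_0$ and $U_0(w)$, and put $V=U_0(1)$. By (6), the path $I+(T-T_0)U_0(w)$, $0\le w\le1$, is a homotopy from $I$ to
$$F=(I-T_0V)+TV,$$
and $F^{-1}$ is uniformly bounded.

By (7), $I-T_0V$ has rank at most $mq$. Hence at most $mq$ singular values of $V$ lie below a uniform positive constant. Raise them to that constant to obtain $\tilde V$. Then $\tilde V^{\pm1}$ are uniformly bounded, $V-\tilde V$ has rank at most $mq$, and
$$F\tilde V^{-1}=C_n+(T-C_n)+(I-T_0V)\tilde V^{-1}+T(V-\tilde V)\tilde V^{-1}.$$

The block rows $t\ge d$ of $T-C_n$ form a matrix of norm at most $\tau(d)$. For a large fixed $d$, deleting this term preserves both the homotopy class and a uniform inverse bound. What remains is
$$\tilde F=C_n+A_nB_n,$$
where $A_n$ has $m(d+2q)$ columns, and $A_n,B_n$ are uniformly bounded and uniformly Lipschitz in $G$. A constant map has order at most two, so $2[\tilde F]=0$.

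*Step 3: compactness.* The matrices $X_n=I+B_nC_n^{-1}A_n$ have fixed size. They are uniformly bounded and equicontinuous on $\mathcal G$, and their inverses $I-B_n\tilde F^{-1}A_n$ are uniformly bounded. Since $[\tilde F]=[C_n]+[X_n]$, equation (19) gives
$$2n[G(1)]+2[X_n]=0.$$
By Arzelà–Ascoli there are two lengths $n\ne n'$ for which $X_n$ and $X_{n'}$ are close enough to be joined by a straight homotopy. Therefore $2(n-n')[G(1)]=0$. ∎

## Appendix B: Proof of Theorem 3

A SISO plant without zeros on the circle factors as $G=PO$. Here $P$ is real and monic of degree $\nu$ with all zeros in the open disc, and $O$ has no zeros in the closed disc. Put $\tilde P(\lambda)=\lambda^\nu P(1/\lambda)$. By Rouché's theorem and Wiener's lemma, $\nu$ is locally constant, and $P$, $O$, $1/O$ and $1/\tilde P$ depend continuously on $G$ in $\|\cdot\|_1$.

### A. Necessity

Zeros on the circle are excluded by Theorem 2. Suppose $\nu>q$, and let $y$ consist of the first $n$ coefficients of $\lambda^q/\tilde P$. It vanishes on the first $q$ samples and has $\|y\|\ge1$. The series
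$$G(1/\lambda)\,\lambda^q/\tilde P(\lambda)=\lambda^{q-\nu}O(1/\lambda)$$
has only negative powers. So $T^Ty$ arises only from the discarded tail of $\lambda^q/\tilde P$, and it tends to zero. This contradicts (18).

### B. Sufficiency

*Step 1: enlarging the family.* Add all plants $s^\nu P(\lambda/s)O(s\lambda)$ with $0\le s\le1$. At $s=0$ this plant is $O(0)\lambda^\nu$. Add also the segments $\{c\lambda^\nu:c_0\le|c|\le c_1\}$ for $\nu\le q$, with $c_0,c_1>0$ chosen to include these endpoints. The enlarged family is compact, satisfies the hypotheses, and deformation retracts onto finitely many disjoint segments. Every continuous map from it to matrices of positive determinant is therefore homotopic to $I$. We work with this family from now on.

Apply Section V-C with $p_0>q$. It gives a uniform path ending with $N=0$, along which $D+NT$ runs from
$$F_1=[B_p;\ \Pi_pT]$$
to $[B_p;\Pi_p]$. In particular $F_1^{-1}$ is uniformly bounded and $\det F_1>0$. Only finitely many values of $p$ occur, so we may treat $p$ as fixed.

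The pair $D=[R;0]$, $N=[0;\Pi_q]$, with $R$ from (17), is $q$-tracking. Its closed-loop matrix is
$$F_0=[R;\ \Pi_qT].$$
By Lemma 2 it suffices to join this pair to the pair of $F_1$ by a uniform path.

*Step 2: a positive determinant.* For positive weights $\alpha_i,\alpha_i'$, consider the $q\times q$ matrix with $i$th row
$$\big[\ \alpha_i(1,\zeta_i,\dots,\zeta_i^{q-\nu-1}),\quad(-1)^{q-i}\alpha_i'(\zeta_i^{\nu-1},\dots,\zeta_i,1)\ \big].\tag{20}$$
Expand its determinant along the last $\nu$ columns. The term for a row set $\mathcal I$ is a product of positive weights, two positive Vandermonde determinants, and $-1$ raised to the power
$$\Big(\sum_{i\in\mathcal I}i+\nu q-\tbinom\nu2\Big)+\sum_{i\in\mathcal I}(q-i)+\tbinom\nu2=2\nu q.$$
Hence (20) has positive determinant.

*Step 3: uniform invertibility of $F_0$.* Form an $n\times q$ matrix $Q$ as follows. Its first columns hold the first $n$ coefficients of $\lambda^j/O$, for $j=0,\dots,q-\nu-1$. Its remaining columns hold the first $n$ coefficients of $\lambda^j/\tilde P$ in reversed order, for $j=\nu-1,\dots,0$.

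The matrix $\Pi_qT$ annihilates the first group, because $G\lambda^j/O=\lambda^jP$ has degree below $q$. A column of the second group, continued to negative times, has Laurent series $\lambda^{n-1-j+\nu}/P$ on the circle. Its product with $G$ has only powers $n$ and higher, and the part at negative times tends uniformly to zero. Thus $\Pi_qTQ=o(1)$.

The matrix $RQ$ converges uniformly to (20) with $\alpha_i=1/O(\zeta_i)$ and $\alpha_i'=1/\tilde P(\zeta_i)$. On $[0,1]$ the function $O$ has constant sign and $\tilde P$ is positive. By Step 2 and compactness, $(RQ)^{-1}$ is uniformly bounded for large $n$.

The matrix $\Pi_qT$ has a uniformly bounded right inverse $Y$. To obtain it, extend the target signal by zero, convolve with the Laurent series of $1/P$, restrict to $0\le t<n$, and apply the causal filter $1/O$. This reproduces the target at all $t\ge q$, since $q\ge\nu$. Consequently
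$$F_0[Q\ \ Y]=\begin{bmatrix}RQ&RY\\o(1)&I\end{bmatrix},$$
and $F_0^{-1}$ is uniformly bounded for large $n$.

By Step 1, the sign of $\det F_0$ can be computed at $G=c\lambda^\nu$. Move the last $\nu$ columns past the preceding $n-q$. Since $n-q$ is even, this does not change the determinant, and $c^{n-q}>0$. The matrix becomes block triangular. Its diagonal blocks are a matrix converging to (20) with unit weights, and $cI_{n-q}$. Hence $\det F_0>0$ for large $n$.

*Step 4: reduction to fixed size.* The matrices $F_0$ and $F_1$ share their last $\ell$ rows, so
$$F_0F_1^{-1}=\begin{bmatrix}X_n&*\\0&I\end{bmatrix}$$
with $X_n$ of size $p\times p$. The maps $X_n$ are uniformly Lipschitz on $\mathcal G$ and have positive determinant. They and their inverses are uniformly bounded. Their closure in the uniform norm is compact, and by Step 1 every $X$ in it is homotopic to $I$.

For each such $X$, take the path (15) with $X$ in place of $C$. The entries of $G^{\mathbb R}(\theta)^{-1}$, for $0<\theta<\pi$, separate plants. By Stone–Weierstrass we may therefore take this path polynomial in $s$ and the entries of $C^{-1}$, where $C=\bigoplus_iG^{\mathbb R}(\theta_i)$ for finitely many distinct $\theta_i$. With $\hat C=C^{\oplus L}$, Lemma 3 gives
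$$[0\ \ I]\oplus[0\ \ I]\ \sim\ [I\ \ 0]\oplus[0\ \ I]\quad\text{for}\quad[I;X]\oplus[I;\hat C].\tag{21}$$
By compactness, finitely many such paths, with a common margin, serve all $X_n$.

*Step 5: realizing the copies within the trial.* For each $\theta_i$ choose $L$ distinct frequencies in (9) that tend to $\theta_i$. Let $V$ hold the corresponding real orthonormal Fourier vectors, and let $V_\perp$ complete them to an orthonormal basis. The matrix $V$ has a bounded number of columns, and its entries are $O(\ell^{-1/2})$. We claim that
$$V^T\Pi_pT=\hat CV^T\Pi_p+o(1),\qquad\Pi_pTEV=V\hat C+o(1).\tag{22}$$

By (9), $V^TC_\ell=\hat CV^T+o(1)$ and $C_\ell V=V\hat C+o(1)$. The rows $t\ge d$ of $\Pi_pT-C_\ell\Pi_p$, and those of $\Pi_pTE-C_\ell$, have norm at most $2\tau(d)$. The first $d$ rows contribute $O(\sqrt{d/\ell})$ to (22), because the entries of $V$ are small and the absolute row sums are bounded. Letting $\ell\to\infty$ and then $d\to\infty$ proves the claim.

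With $y=Tu$, define the plant-independent linear functions of $(u,y)$
$$\chi=\big(B_pu,\ Ru,\ y(q),\dots,y(p-1)\big),\qquad z=V^T\Pi_pu,\qquad y'=V^T\Pi_py.$$
Impose $V_\perp^T\Pi_py=0$. The inputs that remain are $u=F_1^{-1}(\xi,Vy')$, parametrized by $(\xi,y')$. By (22),
$$z=\hat C^{-1}y'+o(1),\qquad F_1^{-1}(0,Vy')=EV\hat C^{-1}y'+o(1),$$
with errors relative to $\|(\xi,y')\|$. The entries of $EV$ are $O(\ell^{-1/2})$, and the rows defining $\chi$ as a function of $u$ have bounded absolute sums. Hence
$$\chi=[I;X_n]\,\xi+o(1).$$

Up to $o(1)$ and a bounded invertible change of parameters, $(\chi,z,y')$ are thus the signals of the system in (21), with $X_n$ in place of $X$. Apply the path (21) to these signals, keeping the rows $V_\perp^T\Pi_py$ fixed. The margin gives a uniform inverse bound for large $n$. After left multiplication by $I\oplus[V\ \ V_\perp]$, the endpoints are exactly the pairs of $F_0$ and $F_1$. This is the uniform path required in Step 1. ∎
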